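# Survivable networks with β-metric costs: a square-root threshold for non-uniform requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Survivable Network Design (SND) problem, the goal is a cheapest subgraph that meets given pairwise node-connectivity requirements. We study SND on complete graphs with β-metric costs, that is, $c(xz)\le\beta[c(xy)+c(yz)]$ for all distinct nodes $x,y,z$. Fix β, with $1/2\le\beta<1$ for undirected graphs and $1/2\le\beta<1/\sqrt3$ for directed graphs. David and Nutov gave the ratio $1+O(1/k)$ when all requirements equal $k$. For arbitrary requirements their ratios are at least 2, however large the requirements are.

We show that the ratio tends to 1 for arbitrary requirements too, but more slowly. Let $\bar k$ be the average, over all nodes, of the largest requirement at the node. We give a deterministic algorithm with ratio $1+O(1/\sqrt{\bar k})$. For $\beta>1/2$ this order is optimal unless P = NP: a ratio of $1+\Omega(1/\sqrt k)$ is NP-hard even if every pair has requirement at least $k$. If no requirement exceeds half the number of nodes and $\bar k\ge2$, a randomized algorithm has ratio $1+O(\log\bar k/\bar k)$.

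The main tool is an extremal result. Any graph with $n$ nodes and $m$ edges can be augmented by $O(\sqrt{mn})$ edges so that the connectivity of every pair is at least the smaller of its two original degrees. This bound is tight up to a constant factor.

## 1 Introduction

### 1.1 Problems considered

All graphs are simple unless stated otherwise; a digraph may contain both $uv$ and $vu$. We write $\kappa_H(u,v)$ for the largest number of internally disjoint $uv$-paths in $H$.

> **Survivable Network Design (SND)**
>
> *Instance:* A complete directed or undirected graph on a set $V$ of $n\ge3$ nodes, edge costs $c\ge0$, and requirements $r(u,v)\in\{0,\dots,n-1\}$, not all zero.
>
> *Objective:* Minimize $c(H)$ over the subgraphs $H$ in which $\kappa_H(u,v)\ge r(u,v)$ for every pair $u,v$.

The case $r\equiv k$ is the $k$-Connected Subgraph ($k$-CS) problem. The costs are *β-metric* if $c(xz)\le\beta(c(xy)+c(yz))$ for all distinct $x,y,z$.

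Let $r_v$ be the largest requirement of a pair containing $v$. The *average requirement* and the *maximum requirement* are

$$\bar k=\frac1n\sum_{v\in V}r_v,\qquad \Delta=\max_{v\in V}r_v .$$

The average is taken over all nodes, including those with $r_v=0$. For $k$-CS we have $\bar k=\Delta=k$.

With β-metric costs, $k$-CS becomes easier to approximate as $k$ grows. We ask whether this is because the requirements are large or because they are equal. It turns out that large requirements suffice for the ratio to approach 1, while unequal requirements change the rate from $1/k$ to $1/\sqrt k$.

### 1.2 Previous work and our results

Böckenhauer et al. [2, 3] proved that undirected 2-CS with β-metric costs is APX-hard for every $\beta>1/2$, and obtained the ratio $\frac{\beta}{1-\beta}$ for $k$-CS. The work closest to ours is by David and Nutov [9]. To state their results and ours, put

$$\gamma=\frac{2\beta^2}{1-\beta}\quad\text{(undirected, }\tfrac12\le\beta<1),\qquad \gamma=\frac{2\beta^3}{1-3\beta^2}\quad\text{(directed, }\tfrac12\le\beta<\tfrac1{\sqrt3}).$$

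For $k$-CS they obtained the ratio $1+O(\gamma/k)$, using the algorithm of Cheriyan and Thurimella [6]. For general SND they obtained $\frac{2\beta}{1-\beta}$ in undirected graphs and $\frac{4\beta^3}{1-3\beta^2}$ in digraphs. We know of no later published improvement of these two ratios.

For undirected metric costs ($\beta=1$), Cheriyan and Vetta [7] gave the ratio $O(\log\Delta)$. Cheriyan, Jordán and Nutov [5] gave the ratio 3 for requirements of the form $r(u,v)=\max\{b_u,b_v\}$. A threshold of the kind we seek is known for the smallest $k$-edge-connected spanning subgraph, where it is $1+\Theta(1/k)$ [11].

The constants hidden in our three theorems are absolute.

**Theorem 1** *Consider SND with β-metric costs, where $1/2\le\beta<1$ for undirected graphs and $1/2\le\beta<1/\sqrt3$ for directed graphs.*

(i) *There is a deterministic polynomial-time algorithm with ratio $1+O(\gamma/\sqrt{\bar k})$.*

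(ii) *If $\Delta\le n/2$ and $\bar k\ge2$, there is a randomized algorithm, running in expected polynomial time, with ratio*
$$1+O\left(\frac{\gamma}{\bar k}\Big(1+\frac{\log\bar k}{\log(n/\Delta)}\Big)\right).$$

Both general ratios of [9] are at least $1+\gamma$. Hence part (i) improves them, throughout their range of β, once $\bar k$ exceeds an absolute constant. We have not optimized this constant, and for small $\bar k$ the ratios of [9] remain better.

**Theorem 2** *There is a constant $c_0>0$ such that, for every rational $\beta\in(1/2,1)$ and every integer $k\ge1$, it is NP-hard to approximate directed or undirected SND with β-metric costs within*
$$1+\frac{c_0(2\beta-1)^2}{\sqrt k}.$$
*This holds even if all costs are in $\{1,2\beta\}$, every pair has requirement at least $k$, and the requirements take only two values.*

Thus, for each fixed rational $\beta>1/2$ in the range of Theorem 1, the best ratio on instances with $\bar k\ge k$ is $1+\Theta(1/\sqrt k)$, unless P = NP. Table 1 summarizes the bounds.

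| Requirements | Previous ratio [9] | Ratio here | Hardness here ($\beta>1/2$) |
|---|---|---|---|
| $k$-CS | $1+O(1/k)$ | – | – |
| general, $\bar k\ge k$ | constant $\ge2$ | $1+O(1/\sqrt k)$ | $1+\Omega(1/\sqrt k)$ |
| $\bar k\ge k$, $\Delta\le n/2$ | constant $\ge2$ | $1+O(\log k/k)$, randomized | – |
| $\bar k\ge k$, $\Delta\le\min\{n/2,n^{1-\epsilon}\}$ | constant $\ge2$ | $1+O(1/k)$, randomized | – |

Table 1: Bounds for $k\ge2$, fixed $\epsilon>0$, and fixed β in the range of Theorem 1.

The assumption $\beta<1$ is needed for the ratio to approach 1. Take an instance of metric Steiner Tree, which is APX-hard [1], and replace each node by $k+1$ copies at distance zero. Require connectivity $k$ between copies of the same node, and connectivity 1 between copies of different terminals. The optimum does not change, and $\bar k\ge k$.

As in [6, 9], our algorithm first buys a cheapest graph with the necessary degrees and then augments it. For $k$-CS, theorems of Mader [14, 15] show that the second phase needs at most $n-1$ edges, or $2n-1$ in digraphs. For unequal degrees a linear bound is false, and we determine the correct order. In an undirected graph, $\deg^{out}$ and $\deg^{in}$ both denote the degree.

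**Theorem 3**

(i) *Given a directed or undirected graph $F$ with $n$ nodes and $m$ edges, one can find in deterministic polynomial time a set $I$ of $O(\sqrt{mn})$ new edges such that*
$$\kappa_{F+I}(u,v)\ge\min\{\deg^{out}_F(u),\deg^{in}_F(v)\}\quad\text{for all }u\ne v .$$

(ii) *For all integers $M\ge q\ge2$ there is an undirected graph $F$ with $n=q^2+qM$ nodes and $m$ edges, $q^2n/4\le m\le q^2n$, for which every such $I$ has at least $\binom q2M\ge\sqrt{mn}/8$ edges. The bidirection of $F$ also needs $\binom q2M$ edges.*

Several familiar ideas enter the proofs. Greedy augmentation by edges joining minimal tight sets is common in connectivity augmentation, see [17]. We guide it by a potential in the style of Raghavan [19]. Using up paths by common neighbors is a standard device in hardness proofs [12, 13], and our gadget is a relative of the simultaneous matching problem of [10].

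The algorithms use the β-triangle inequality only through the following known fact.

**Lemma 4 ([2, 4])** *For β in the range of Theorem 1, any two edges $f,f'$ satisfy $c(f)\le\gamma\,c(f')$.*

### 1.3 Notation

We identify a graph on $V$ with its edge set, and write $\mathsf{opt}$ for the optimal cost. The *bidirection* of an undirected graph replaces each edge by two opposite directed edges.

A *$uv$-cut* of a digraph $H$ is a partition $(S,Z,T)$ of $V$, with $u\in S$ and $v\in T$, such that $H$ has no edge from $S$ to $T$ except possibly $uv$. Its *order* is $|Z|+1$ if $uv\in H$, and $|Z|$ otherwise. By Menger's theorem, $\kappa_H(u,v)$ is the minimum order of a $uv$-cut.

## 2 Proof of Theorem 1

### 2.1 Reduction to an augmentation problem

**Definition 2.1** *A graph $F$ is an $r$-cover if $r(u,v)\le\min\{\deg_F^{out}(u),\deg_F^{in}(v)\}$ for every pair $u,v$.*

**Lemma 5** *One can compute in polynomial time an $r$-cover $F$ with $c(F)\le\mathsf{opt}$ that has at most $\bar kn$ edges in the undirected case and at most $2\bar kn$ edges in the directed case. Moreover, every edge set $I$ satisfies*
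$$c(I)\le\frac{2\gamma|I|}{\bar kn}\cdot\mathsf{opt}.$$

**Proof:** Every feasible solution is an $r$-cover. The definition only imposes lower bounds on degrees, so a cheapest $r$-cover can be found by $b$-matching [20]. Delete edges until it is inclusion-minimal. Every remaining edge then contributes to a degree that equals its lower bound, which gives the bounds on $|F|$.

In a feasible solution at least $r_v$ edges are incident to each node $v$, so the solution has at least $\bar kn/2$ edges. The bound on $c(I)$ now follows from Lemma 4. ∎

Applied to this $F$, Theorem 3(i) gives a feasible solution $F+I$ with $|I|=O(n\sqrt{\bar k})$. So it implies Theorem 1(i).

It suffices to augment digraphs. For an undirected $F$ we augment its bidirection and then ignore directions. This does not decrease any connectivity or increase the number of new edges. For the rest of this section, $F$ is a directed $r$-cover with $m$ edges.

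### 2.2 Padding the degrees

Let $d\ge1$. For each node $v$, choose $\lceil\deg_F^{out}(v)/d\rceil$ edges that leave $v$ and are not in $F$, or all such edges if there are fewer. Choose edges entering $v$ in the same way. Let $F_d$ be $F$ together with all the chosen edges. Then

$$|F_d\setminus F|\le 2m/d+2n. \tag{1}$$

After this padding, both sides of any violated cut are large.

**Lemma 6** *Let $H\supseteq F_d$, and let $(S,Z,T)$ be a $uv$-cut of $H$ of order $r(u,v)-j$, where $j\ge1$. Then $|S|-1$ and $|T|-1$ are both at least $r(u,v)/d+j$.*

**Proof:** Write $r=r(u,v)$. By the definition of a cut,
$$\deg_H^{out}(u)\le|S|-1+r-j,\qquad \deg_H^{in}(v)\le|T|-1+r-j .$$
Both degrees are at least $r$, so $|S|,|T|\ge2$. In particular $u$ has no edge to the nonempty set $T-v$. Hence the padding at $u$ did not run out of edges, and $\deg^{out}_H(u)\ge r+r/d$. The first inequality now gives $|S|-1\ge r/d+j$. The argument for $T$ is symmetric. ∎

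In Sections 2.3 and 2.4 we prove Theorem 3(i). Set $r(u,v)=\min\{\deg^{out}_F(u),\deg_F^{in}(v)\}$. We may discard isolated nodes, so $n\le2m$. Fix
$$d=\big\lceil\sqrt{m/n}\,\big\rceil\le2\sqrt n .$$

### 2.3 Requirements up to $n/2$

These requirements are met by adding a fixed expander. We use the following theorem of Cohen [8], which makes the construction of [16] algorithmic. For all $n$ and all $g\ge3$, one can compute in deterministic time polynomial in $n$ and $g$ a $g$-regular bipartite multigraph, with $n$ nodes on each side, whose biadjacency matrix $A$ has second singular value at most $2\sqrt{g-1}$.

Take $g=32d$ and index both sides by $V$. Let $R$ be the digraph of all edges $xy$ with $x\ne y$ and $A_{xy}>0$. Then $|R|\le32dn$.

Suppose that $X,Y\subseteq V$ are disjoint and nonempty, and that $R$ has no edge from $X$ to $Y$. Splitting their indicator vectors into a constant part and a part orthogonal to it gives
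$$0=\mathbf 1_X^{\top}A\mathbf 1_Y\ge\frac{g|X||Y|}{n}-\frac{2\sqrt g}{n}\sqrt{|X|(n-|X|)\,|Y|(n-|Y|)} .$$
Therefore
$$|X||Y|\le\frac{(n-|X|)(n-|Y|)}{8d}. \tag{2}$$

**Lemma 7** *If $H\supseteq F_d\cup R$ and $r(u,v)\le n/2$, then $\kappa_H(u,v)\ge r(u,v)$.*

**Proof:** Let $r=r(u,v)$, and suppose that $(S,Z,T)$ is a $uv$-cut of order less than $r$. Assume $|S|\le|T|$; the other case is symmetric. Then $|T|\ge(n-|Z|)/2>n/4$.

Let $X=S-u$. By Lemma 6, $X\neq\emptyset$ and $r\le d|X|$. Thus
$$n-|T|=|X|+1+|Z|\le|X|+r\le2d|X| .$$
There is no edge from $X$ to $T$, so (2) gives $|X||T|\le n|X|/4$. This contradicts $|T|>n/4$. ∎

### 2.4 Requirements above $n/2$

The remaining pairs are handled greedily, starting from $H=F_d\cup R$. The *deficiency* of a pair is $\max\{0,r(u,v)-\kappa_H(u,v)\}$. By Lemma 7, only pairs with $r(u,v)>n/2$ can have positive deficiency. Put $p=n/(2d)$.

**Lemma 8** *Let $H\supseteq F_d\cup R$, and let the pair $(u,v)$ have deficiency $j\ge1$. Then there are at least $(p+j)^2$ edges, each of which decreases this deficiency when added to $H$.*

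**Proof:** Consider the minimum $uv$-cuts $(S,Z,T)$ of $H$. In each of them, $Z$ is the out-neighborhood of $S$ in $H-uv$. The size of the out-neighborhood is a submodular function, so the sets $S$ are closed under intersection. Hence one of them, $S_0$, is contained in all the others. Likewise one of the sets $T$, say $T_0$, is contained in all the others.

Let $x\in S_0-u$ and $y\in T_0-v$. The edge $xy$ goes from $S$ to $T$ in every minimum cut, and it is not the edge $uv$. So adding it increases $\kappa_H(u,v)$. By Lemma 6, there are at least $r(u,v)/d+j\ge p+j$ choices for each of $x$ and $y$. ∎

**Lemma 9** *One can find in polynomial time at most $36dn+1$ edges whose addition to $F_d\cup R$ makes all deficiencies zero.*

**Proof:** For integers $j\ge1$ define
$$\theta_j=\frac{p^2}{(p+j-1)(p+j)},\qquad w(j)=\prod_{i=1}^j(1+\theta_i),$$
and let $w(0)=0$. We have $\theta_j<1$. The sum of the $\theta_i$ telescopes and is less than $p$. Hence, for $j\ge1$, we have $1\le w(j)\le e^p$ and
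$$w(j)-w(j-1)\ge\frac{\theta_j}{1+\theta_j}\,w(j)\ge\frac{p^2}{2(p+j)^2}\,w(j). \tag{3}$$

Let $W$ be the sum, over all ordered pairs, of $w$ applied to the deficiency of the pair. While $W>0$, add an edge that decreases $W$ the most. Such an edge can be found by maximum flow computations, and all the numbers involved are rationals of polynomial length.

Adding an edge never increases a deficiency. By Lemma 8 and (3), the decreases of $W$ offered by the individual edges sum to at least $p^2W/2$. There are fewer than $n^2$ edges, so the best one decreases $W$ by at least
$$\frac{p^2W}{2n^2}=\frac{W}{8d^2}.$$

Initially $W\le n^2e^p$, and $W<1$ implies $W=0$. The number of iterations is therefore at most
$$8d^2(p+2\ln n)+1=4dn+16d^2\ln n+1\le36dn+1,$$
where we used $d\le2\sqrt n$ and $\ln n\le\sqrt n$. ∎

By (1) and Lemma 9, the total number of new edges is at most $2m/d+2n+68dn+1$. This is $O(\sqrt{mn})$, because $m/d\le\sqrt{mn}$, $dn\le\sqrt{mn}+n$, and $n\le2m$. This proves Theorem 3(i), and with it Theorem 1(i).

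### 2.5 The case $\Delta\le n/2$

We return to the requirements of the SND instance, with $\Delta\le n/2$ and $\bar k\ge2$. Let $F$ be the cover from Lemma 5, bidirected if necessary, so that $m\le2\bar kn$. Put
$$a=1+\frac{\log\bar k}{\log(n/\Delta)},\qquad g=\lceil88a\rceil .$$

Pad $F$ with $d=\bar k$. By (1), this adds at most $6n$ edges. Then let every node pick $g$ out-neighbors and $g$ in-neighbors, independently and uniformly from $V$. Add the corresponding edges, omitting loops and repetitions, and call the result $H$.

**Lemma 10** *$H$ meets all requirements with probability at least $1/2$.*

**Proof:** Suppose that $(S,Z,T)$ is a $uv$-cut of order less than $r=r(u,v)$. We treat the case $|S|\le|T|$ using the out-neighbor picks. The other case is symmetric and uses the in-neighbor picks. Put
$$X=S-u,\quad U=S\cup Z,\quad s=|X|,\quad y=|U|,\quad\lambda=n/y .$$
We have $y\le s+r$. Lemma 6 gives $s\ge1$ and $r\le\bar ks$. As in Lemma 7, $|T|>n/4$, so $\lambda>4/3$. In particular $2\le\lambda^3$ and $e^2\le\lambda^7$.

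We claim that
$$y/s\le\lambda^{7a}\qquad\text{and}\qquad n\le\lambda^{11as}. \tag{4}$$
If $s\ge\Delta$, then $y/s\le2\le\lambda^3$. Otherwise $y\le2\Delta$, so $n/\Delta\le2\lambda\le\lambda^4$. Then $\bar k\le(n/\Delta)^a\le\lambda^{4a}$, and $y/s\le2\bar k\le\lambda^{7a}$. This proves the first inequality. The second follows from
$$n=\lambda y\le\lambda^{1+7a}s\le\lambda^{1+7a+3s}.$$

The set $U$ contains $u$ and all out-neighbors of $u$ in $F$ other than $v$. These are at least $r$ nodes, and they do not depend on the random picks. So $U$ contains at most $s$ further nodes.

Now fix $u,v,s,y$ satisfying (4) and $\lambda>4/3$. There are at most $\sum_{i\le s}\binom ni\le(en/s)^s$ choices for $U$, and then at most $(ey/s)^s$ choices for $X\subseteq U$. The number of pairs $(U,X)$ is thus at most
$$\big(e^2\lambda(y/s)^2\big)^s\le\lambda^{22as}.$$
Every out-neighbor picked by a node of $X$ must lie in $U$. For fixed $U$ and $X$, this has probability $\lambda^{-gs}$. So the total probability for this choice of $u,v,s,y$ is at most $\lambda^{-66as}\le n^{-6}$.

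Summing over the at most $n^4$ choices of $u,v,s,y$ and the two symmetric cases gives $2/n^2\le1/2$. ∎

We repeat the random step until $H$ is feasible. The solution consists of $F$ and $O(an)$ further edges, so Lemma 5 gives the ratio $1+O(\gamma a/\bar k)$. This proves Theorem 1(ii).

## 3 Proof of Theorem 2

We first show how large requirements can force matchings between prescribed node sets. This already gives Theorem 3(ii). We then use these matchings to encode a hard problem.

### 3.1 Forcing matchings

Let $V=P\cup L$, where $P$ and $L$ are disjoint and $|P|=t$. The nodes of $P$ are called *hubs*. Each hub $h$ is assigned a *blind set* $X_h\subseteq L$, and all blind sets have the same size $M$.

Let $F_0$ be the undirected graph in which every hub $h$ is adjacent to all other nodes outside $X_h$, and $L$ spans no edge. Every hub has degree $n-1-M$, and
$$|F_0|=t(n-1-M)-\binom t2 .$$
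For a directed or undirected graph $H$ on $V$, let $\delta_H(h)$ be the number of edges of $H$ between $h$ and $X_h$, in either direction.

**Lemma 11** *Let $h,h'$ be hubs with disjoint blind sets $X=X_h$ and $Y=X_{h'}$.*

(i) *If $\kappa_H(h,h')\ge n-1-M$, then $H$ has a matching from $Y$ to $X$ of size at least $M-\delta_H(h)-\delta_H(h')$.*

(ii) *If an undirected graph $H$ contains $F_0$ and a perfect matching between $X$ and $Y$, then $\kappa_H(h,h')\ge n-1-M$.*

**Proof:** (i) Take $n-1-M$ internally disjoint $hh'$-paths. At most one is a single edge, and at most $n-2-2M$ have an internal node outside $X\cup Y$. So at least $M$ of them have a nonempty interior contained in $X\cup Y$.

Among these, at most $\delta_H(h)$ have their first internal node in $X$, and at most $\delta_H(h')$ have their last internal node in $Y$. The interior of every other one starts in $Y$ and ends in $X$, so it contains an edge from $Y$ to $X$. One such edge from each path forms the required matching.

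(ii) Use the edge $hh'$, the $n-2-2M$ paths through common neighbors outside $X\cup Y$, and a path $h,y,x,h'$ for each matching edge $yx$. ∎

**Proof of Theorem 3(ii):** Partition $L$ into sets $X_1,\dots,X_q$ of size $M$, and make each the blind set of $q$ hubs. Take $F=F_0$. Then $t=q^2$ and $n=q^2+qM$. Every hub has degree at least $n/2$ and every edge has a hub as an end, so $q^2n/4\le m\le q^2n$.

Suppose that $H=F+I$ has the required connectivities. Let $\delta_i$ be the least value of $\delta_H(h)$ among the hubs with blind set $X_i$. Then $I$ has at least $q\sum_i\delta_i$ edges incident to hubs. By Lemma 11(i), it also has at least $M-\delta_i-\delta_j$ edges between $X_i$ and $X_j$ for all $i<j$. Hence
$$|I|\ge q\sum_i\delta_i+\binom q2M-(q-1)\sum_i\delta_i\ge\binom q2M .$$
The same count applies to the bidirection of $F$. Finally, $\sqrt{mn}\le qn\le2q^2M\le8\binom q2M$. ∎

### 3.2 Three matchings with shared edges

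An instance of 3-Bounded 3-Dimensional Matching consists of disjoint sets $U_1,U_2,U_3$ of size $N$ and a set $B\subseteq U_1\times U_2\times U_3$ of triples, with each element in at most three triples. Petrank [18] proved that, for some constant $\varepsilon>0$, it is NP-hard to distinguish between the following cases.

- *Yes:* there are $N$ pairwise disjoint triples.
- *No:* every set of pairwise disjoint triples has size at most $(1-\varepsilon)N$.

Let $M=|B|$. We may assume $N\le M\le3N$. Put $\eta=2\beta-1\in(0,1)$.

Let $D$ be a set of $M-N$ new nodes. Define
$$A=U_1\cup U_2\cup U_3\cup D,\qquad X_\ell=U_\ell\cup D\quad(\ell=1,2,3).$$
Thus $|A|=M+2N$ and $|X_\ell|=M$. The *gadget* is the complete bipartite graph between $A$ and $B$. An edge costs 1 if it is incident to $D$ or joins a triple to one of its own elements. Every other edge costs $1+\eta$.

An edge set of the gadget is *good* if, for each $\ell$, it contains a perfect matching between $X_\ell$ and $B$.

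**Lemma 12** *In the Yes case, some good set costs $M+2N$. In the No case, every good set costs at least $M+2N+\eta\varepsilon N$.*

**Proof:** In the Yes case, join each of $N$ disjoint triples to its three elements, and match the other $M-N$ triples with $D$.

In the No case, let $Q$ be good. It covers every node of $A$, so $|Q|=M+2N+x$ for some $x\ge0$. Let $y$ be the number of its edges of cost $1+\eta$.

At least $3N$ edges of $Q$ are incident to $U_1\cup U_2\cup U_3$, so at most $M-N+x$ are incident to $D$. Consequently at least $N-x-y$ triples have no neighbor in $D$ and no incident edge of cost $1+\eta$. The $\ell$th matching must join each such triple to its own element in $U_\ell$. These triples are therefore pairwise disjoint, which gives $x+y\ge\varepsilon N$. Hence
$$c(Q)=M+2N+x+\eta y\ge M+2N+\eta\varepsilon N .$$
∎

### 3.3 The reduction

We describe the undirected case first. Put
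$$q=\lceil\sqrt k\,\rceil,\qquad\mu=\lceil12q/\eta\rceil,\qquad t=4q\mu .$$
By taking disjoint copies of the matching instance, we may assume $N\ge t$.

*Nodes.* The set $L$ consists of $q$ copies $A^1,\dots,A^q$ of $A$ and $q$ copies $B^1,\dots,B^q$ of $B$. Let $X^i_\ell$ be the copy of $X_\ell$ in $A^i$. Let $\mathcal X$ be the family of the $3q$ sets $X^i_\ell$ and the $q$ sets $B^j$. Each member of $\mathcal X$ is the blind set of $\mu$ hubs. Thus $n=t+q(2M+2N)\le9qN$.

*Costs.* The edges of $F_0$ cost 1. For every $i$ and $j$, the edges between $A^i$ and $B^j$ have the costs of the gadget, so there are $q^2$ edge-disjoint gadgets. All other edges cost $1+\eta=2\beta$. Costs in $\{1,2\beta\}$ are β-metric.

*Requirements.* Two hubs have requirement $n-1-M$ if one has a blind set $X^i_\ell$ and the other has a blind set $B^j$. Every other pair has requirement $k$. Note that $n-1-M\ge t>k$.

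Let
$$K=|F_0|+q^2(M+2N).$$

**Lemma 13** *In the Yes case, $\mathsf{opt}\le K$. In the No case, $\mathsf{opt}\ge K+q^2\eta\varepsilon N$.*

**Proof:** In the Yes case, take $F_0$ together with a cheapest good set in each gadget. By Lemma 12 the cost is at most $K$, and by Lemma 11(ii) the requirements $n-1-M$ are met. The hubs form a clique on more than $k$ nodes. Each node of $L$ lies in at most three members of $\mathcal X$, so it is adjacent to at least $(4q-3)\mu\ge k$ hubs. Hence $F_0$ is $k$-connected, and the other requirements are met too.

In the No case, let $H$ be feasible and put $\sigma=\sum_{h\in P}\delta_H(h)$. Every hub has degree at least $n-1-M$ in $H$, and at most $\binom t2$ edges join two hubs. So at least $|F_0|$ edges of $H$ are incident to hubs. Exactly $\sigma$ of them cost $1+\eta$. Their total cost is therefore at least
$$|F_0|+\eta\sigma. \tag{5}$$

For $X\in\mathcal X$, let $\delta(X)$ be the least value of $\delta_H(h)$ among the hubs with blind set $X$. Then $\sum_{X\in\mathcal X}\delta(X)\le\sigma/\mu$.

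By Lemma 11(i), for all $i,j,\ell$ we can obtain a perfect matching between $X^i_\ell$ and $B^j$ by adding at most $\delta(X^i_\ell)+\delta(B^j)$ edges to $H$. Each added edge costs at most 2, and each member of $\mathcal X$ occurs for at most $3q$ choices of $(i,j,\ell)$. So the added edges cost at most
$$6q\sigma/\mu\le\eta\sigma/2$$
in total. After they are added, every gadget contains a good set. By Lemma 12, the edges of $H$ inside $L$ therefore cost at least
$$q^2(M+2N+\eta\varepsilon N)-\eta\sigma/2. \tag{6}$$
Adding (5) and (6) proves the claim. ∎

We have $K\le tn+5q^2N\le41q^2\mu N$ and $\mu\le13q/\eta\le26\sqrt k/\eta$. The two cases of Lemma 13 thus differ by a factor of at least
$$1+\frac{\eta\varepsilon}{41\mu}\ge1+\frac{\varepsilon\eta^2}{1066\sqrt k}.$$
This proves the undirected case with $c_0=\varepsilon/1100$.

For digraphs, give both directions of each pair the cost and the requirement defined above. In the Yes case, the bidirection of the undirected solution is feasible and costs at most $2K$.

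In the No case, every hub has indegree and outdegree at least $n-1-M$, and at most $t(t-1)$ edges join two hubs. So (5) becomes $2|F_0|+\eta\sigma$. The edges from $A^i$ to $B^j$ and those from $B^j$ to $A^i$ form two separate gadgets, and Lemma 11(i) applies in each direction. Completing all the matchings costs at most $12q\sigma/\mu\le\eta\sigma$. So (6) becomes $2q^2(M+2N+\eta\varepsilon N)-\eta\sigma$. Hence $\mathsf{opt}\ge2(K+q^2\eta\varepsilon N)$, and the gap is the same as before.

This finishes the proof of Theorem 2.

## References

[1] M. Bern and P. Plassmann. The Steiner problem with edge lengths 1 and 2. *Information Processing Letters*, 32:171–176, 1989.

[2] H.-J. Böckenhauer, D. Bongartz, J. Hromkovič, R. Klasing, G. Proietti, S. Seibert, and W. Unger. On the hardness of constructing minimal 2-connected spanning subgraphs in complete graphs with sharpened triangle inequality. *Theoretical Computer Science*, 326:137–153, 2004.

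[3] H.-J. Böckenhauer, D. Bongartz, J. Hromkovič, R. Klasing, G. Proietti, S. Seibert, and W. Unger. On $k$-connectivity problems with sharpened triangle inequality. *J. Discrete Algorithms*, 6:605–617, 2008.

[4] L. S. Chandran and L. S. Ram. Approximations for ATSP with parametrized triangle inequality. In *STACS*, pages 227–237, 2002.

[5] J. Cheriyan, T. Jordán, and Z. Nutov. On rooted node-connectivity problems. *Algorithmica*, 30:353–375, 2001.

[6] J. Cheriyan and R. Thurimella. Approximating minimum-size $k$-connected spanning subgraphs via matching. *SIAM J. Comput.*, 30:528–560, 2000.

[7] J. Cheriyan and A. Vetta. Approximation algorithms for network design with metric costs. In *STOC*, pages 167–175, 2005.

[8] M. B. Cohen. Ramanujan graphs in polynomial time. In *FOCS*, 2016. arXiv:1604.03544.

[9] J. David and Z. Nutov. Approximating survivable networks with β-metric costs. *J. Discrete Algorithms*, 9:170–175, 2011.

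[10] K. Elbassioni, I. Katriel, M. Kutz, and M. Mahajan. Simultaneous matchings: hardness and approximation. *J. Comput. Syst. Sci.*, 74:884–897, 2008.

[11] H. N. Gabow, M. X. Goemans, É. Tardos, and D. P. Williamson. Approximating the smallest $k$-edge connected spanning subgraph by LP-rounding. *Networks*, 53:345–357, 2009.

[12] G. Kortsarz, R. Krauthgamer, and J. R. Lee. Hardness of approximation for vertex-connectivity network design problems. *SIAM J. Comput.*, 33:704–720, 2004.

[13] Y. Lando and Z. Nutov. Inapproximability of survivable networks. *Theoretical Computer Science*, 410:2122–2125, 2009.

[14] W. Mader. Ecken vom Grad $n$ in minimalen $n$-fach zusammenhängenden Graphen. *Archiv der Mathematik*, 23:219–224, 1972.

[15] W. Mader. Minimal $n$-fach zusammenhängende Digraphen. *J. Combin. Theory Ser. B*, 38:102–117, 1985.

[16] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. In *FOCS*, pages 1358–1377, 2015.

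[17] Z. Nutov. Approximating node-connectivity augmentation problems. *Algorithmica*, 63:398–410, 2012.

[18] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4:133–157, 1994.

[19] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *J. Comput. Syst. Sci.*, 37:130–143, 1988.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
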